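# Exact Worst-Case Bias and a Radius-to-Diameter Transition for Cross-Moment Estimators in Concurrent Functional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang, Mo, Li and Fang estimate the coefficient curve of a concurrent regression by a linear trend plus a constant matrix times the sample cross-moment curve. They assume that the true coefficient has this form, and we ask what is lost without that assumption. Let the second-moment matrix of the $d$ covariates be continuous in time and positive definite, and let $R$ and $D$ be the radius and diameter of its range in Thompson's metric. We show that the worst relative bias of the population fit, in prediction norm, is exactly $\tanh R$. When products of up to $k$ cross-moment curves are admitted, the bias decays with asymptotic factor at most $\tanh(D/4)$ per order, and this is sharp. The result replaces the condition number $e^{2R}$ in the optimally preconditioned Chebyshev bound by $e^D$, which can be nearly its square root. In the worst case over designs of diameter at most $D$, and as $k\to\infty$, this factor is reached if and only if $k/d\to\infty$. When $k/d\to0$, the factor is $\tanh(D/2)$. For completely observed curves and under moment conditions, an order proportional to $\log n$ gives a root-$n$ functional central limit theorem in $L^2$, with a proportionality constant that is sharp for fixed designs.

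**Keywords:** concurrent regression; functional central limit theorem; Kantorovich inequality; polynomial approximation; Thompson metric

**MSC:** 62R10; 62G05; 41A10; 65F10

## 1. Introduction

Longitudinal studies often record a response and several covariates as curves, and the effect of each covariate may change during follow-up. The concurrent model

$$y_i(t)=x_i(t)'\beta(t)+\epsilon_i(t),\qquad t\in[0,1],\quad i=1,\dots,n, \tag{1}$$

describes such data by a curve $\beta$ with values in $\mathbb R^d$. It is usually estimated in a fixed basis or by local smoothing; see Ramsay and Silverman [1] and Zhu, Li and Kong [2].

Huang et al. [3] let the data supply the basis. With $g(t)=(1,t)'$ and $\hat z=n^{-1}\sum_i x_iy_i$, their second estimator is a penalized least squares fit of the form

$$\hat\beta(t)=Ag(t)+B\hat z(t), \tag{2}$$

where $A$ and $B$ are constant matrices. (They first subtract a linear function from $\hat z$, which leaves the family unchanged.) The number of unknowns does not depend on $n$. Their limit theory rests on a condition, (C1), that places the true coefficient in the population version of this family.

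However, the population cross-moment curve is $z(t)=\Sigma(t)\beta(t)$, where $\Sigma(t)=E[x(t)x(t)']$. So (2) asks a single matrix to undo a matrix that moves. How large is the resulting bias, and how quickly does it disappear if the construction is continued?

For one covariate and no trend, the answer is classical. The fit is one step of steepest descent, or one partial least squares component [4], and its continuation is the conjugate gradient method. The sharp bounds are those of Kantorovich and Chebyshev [5]. Steps with several free coefficients occur in multipreconditioned conjugate gradients [6] and in the method of Dolgov and Savostyanov [7], whose analysis uses the Kantorovich inequality. Palitta, Iannacito and Simoncini [8] use matrix-valued steps for multiterm matrix equations. The spaces we study are a one-sided, commuting analogue of their Krylov-type spaces. The best general explicit bound we know for them is the Chebyshev bound with the best constant preconditioner. It is also known that rates of polynomial approximation are governed by complex singularities, both for parameterized linear systems [9] and in general [10,11].

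We show that two geometric quantities govern the answer. The worst-case bias of (2) is determined by the *radius* of the range of $\Sigma$ in Thompson's metric. At high orders the *diameter* takes over: the exponential rate for $d$ covariates is no worse than that of the worst regression on one linear combination of them. This improves the exponent of the preconditioned Chebyshev bound whenever the radius exceeds half the diameter. We also show that, in the worst case, the change takes place at orders comparable to $d$.

Section 2 defines the estimators and states the results. Section 3 works out two examples, and Section 4 discusses limitations. Appendix A contains the proofs.

## 2. The Proposed Method

Throughout, $\Sigma$ is continuous and positive definite on $[0,1]$, with range $\mathcal S$. We assume that it is not constant, since otherwise $B=\Sigma^{-1}$ removes the bias. Put

$$\langle f,h\rangle_\Sigma=\int_0^1 f(t)'\Sigma(t)h(t)\,dt,$$

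so that $\|f-\beta\|_\Sigma^2$ is the excess prediction error of $f$. Let $G$ be any fixed finite-dimensional space of continuous functions. In [3], $G=\operatorname{span}(1,t)$.

**Estimators of order $k$.** Let $\mathcal P_k$ be the space of $d\times d$ matrices $P(S)$ whose entries are real polynomials of total degree at most $k-1$ in the entries of a symmetric matrix $S$. With $\hat\Sigma=n^{-1}\sum_i x_ix_i'$, let $\hat\beta^{(k)}$ minimize $\sum_i\int(y_i-x_i'f)^2$ over

$$f(t)=h(t)+P(\hat\Sigma(t))\,\hat z(t),\qquad h\in G^d,\quad P\in\mathcal P_k. \tag{3}$$

Thus the basis consists of $G$ and of products of at most $k$ cross-moment curves, exactly one of which involves the response. The fit is linear least squares, and $k=1$ gives (2) without the penalty.

The population fit $\beta^{(k)}$ is the $\langle\cdot,\cdot\rangle_\Sigma$-projection of $\beta$ onto $\{h+P(\Sigma)z\}$, where $z=\Sigma\beta$. This space depends on $\beta$, so $\beta\mapsto\beta^{(k)}$ is nonlinear. Its worst relative bias is

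$$b_k=\sup_{0\ne\beta\in L^2}\frac{\|\beta-\beta^{(k)}\|_\Sigma}{\|\beta\|_\Sigma}.$$

Call $\beta$ *regular* if $(h,B)\mapsto h+Bz$ is injective. For regular $\beta$, the estimator of [3] converges in probability to $\beta^{(1)}$, provided that $\hat\Sigma\to\Sigma$ uniformly, $\hat z\to z$ in $L^2$, and its penalty $\lambda J(\hat z)\to0$, all in probability. Indeed, its normal equations then converge to a nonsingular system.

**Radius and diameter.** Thompson's distance between positive definite matrices is

$$\delta(S,C)=\min\{r\ge0:\ e^{-r}C\preceq S\preceq e^rC\}.$$

Define

$$R=\min_{C\succ0}\max_{S\in\mathcal S}\delta(S,C),\qquad D=\max_{S_0,S_1\in\mathcal S}\delta(S_0,S_1).$$

Then $D/2\le R\le D$. Finding $R$ is the matrix midrange problem of [12], and $\kappa=e^{2R}$ is the smallest condition number of multiplication by $\Sigma$ after constant preconditioning. The diameter concerns one combination of covariates at a time:

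$$e^D=\max_{u\ne0}\ \max_{s,t}\ \frac{E(u'x(s))^2}{E(u'x(t))^2}.$$

Using the spectral norm, put

$$M_P(S)=I-S^{1/2}P(S)S^{1/2},\qquad e(P)=\max_{S\in\mathcal S}\|M_P(S)\|.$$

**Theorem 1.** *For every $G$ and every $k\ge1$,*

$$b_k=\inf_{P\in\mathcal P_k}e(P).\qquad\text{In particular,}\quad b_1=\tanh R.$$

*The supremum defining $b_k$ is unchanged if we require $\Sigma^{1/2}\beta\in C^\infty$ and $\beta\perp G^d$. For $k=1$ we may also require $\beta$ to be regular.*

So no fixed enlargement of the trend basis reduces the worst-case bias. The theorem also limits iterative versions of (2). Suppose that we start from $f=0$ and, in each of $k$ passes, add the components of the residual cross-moment curve $z-\Sigma f$ to the basis and refit. By induction, the result has the population form (3), with $G$ multiplied by polynomials in the entries of $\Sigma$. Its worst-case bias is therefore at least $b_k$.

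**Decay with the order.** Write

$$\chi_k(r)=\frac{2\tanh^k(r/2)}{1+\tanh^{2k}(r/2)}.$$

By Chebyshev's theorem, this is the least possible maximum modulus on $[a,ae^{2r}]$, $a>0$, of a polynomial of degree at most $k$ that equals $1$ at $0$. Let $1-sp(s)$ be the extremal polynomial on $[e^{-R},e^R]$, and let $C$ attain the radius. The choice $P(S)=p(C^{-1}S)C^{-1}$ gives the classical bound

$$b_k\le\chi_k(R). \tag{4}$$

For a complex symmetric matrix $Z$, let $V(Z)$ be the extremal function of $\mathcal S$. It is the supremum of $(\deg p)^{-1}\log^+|p(Z)|$ over nonconstant complex polynomials with $|p|\le1$ on $\mathcal S$.

**Theorem 2.**

*(a) For $k\ge d$,*

$$b_k\le\binom{k}{d-1}e^{(d-1)D}\,\chi_{k-d+1}(D/2). \tag{5}$$

*(b) If $\mathcal S$ contains the line segment between two matrices at distance $D$, then $b_k\ge\chi_k(D/2)$ for all $k$.*

*(c) The limit $\gamma=-\lim_k k^{-1}\log b_k\in(0,\infty]$ exists, $b_k\ge e^{-\gamma k}$ for all $k$, and $\gamma=\inf\{V(Z):\det Z=0\}$.*

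*Consequently $e^{-\gamma}\le\tanh(D/4)$, with equality in case (b).*

Part (c) is an application of Siciak's theory. The main point is (a), whose proof is elementary. For a fixed $\Sigma$, it shows that order $(\frac12+o(1))e^{D/2}\log(1/\varepsilon)$ suffices for bias $\varepsilon\to0$, where (4) gives the factor $e^R=\kappa^{1/2}$ in place of $e^{D/2}$.

The next theorem shows that $e^{D/2}$ can be close to $\kappa^{1/4}$. It also shows that (4) can be an equality for a number of orders proportional to $d$ before the faster rate sets in.

**Theorem 3.**

*(a) Let $d\ge2$, $k\ge1$ and $r>0$, and put*

$$\theta=\frac{2k}{d-1},\qquad c(\theta)=\Big\{1-\Big(\frac{\theta^\theta}{(1+\theta)^{1+\theta}}\Big)^5\Big\}^{1/2}.$$

*There is a $C^\infty$ curve $\Sigma$ with*

$$R=r,\qquad D\le r+2\operatorname{arsinh}\{c(\theta)\sinh(r/2)\}, \tag{6}$$

*for which $b_j=\chi_j(R)$ for all $j\le k$, whereas $b_j^{1/j}\to\tanh(D/4)$ as $j\to\infty$.*

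*(b) Fix $D_0>0$, and let $\mathcal B_{k,d}$ be the supremum of $b_k$ over all $d\times d$ curves with $D\le D_0$. Along any sequence of pairs $(k,d)$ with $k\to\infty$,*

$$\mathcal B_{k,d}^{1/k}\to\tanh(D_0/4)\quad\text{if and only if}\quad k/d\to\infty,$$

*and $\mathcal B_{k,d}^{1/k}\to\tanh(D_0/2)$ if $k/d\to0$.*

**Functional central limit theorem.** Let $d$ be fixed, and let the curves in (1) be completely observed. We use two conditions.

(B1). $\hat\Sigma$ is continuous, and $\sup_t\|\hat\Sigma(t)-\Sigma(t)\|\to0$ in probability.

(B2). $n^{-1/2}\sum_i x_i\epsilon_i$ converges weakly in $L^2$ to a centered Gaussian element $\mathbb G$.

They hold for independent and identically distributed subjects if $x$ has continuous paths, $E\sup_t|x(t)|^2<\infty$, $E[x\epsilon]=0$ and $E\int|x\epsilon|^2<\infty$.

**Theorem 4.** *Assume (B1) and (B2).*

*(a) If $\liminf k_n/\log n>1/(2\gamma)$, then for every $\beta\in L^2$,*

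$$\sqrt n\,(\hat\beta^{(k_n)}-\beta)\Rightarrow\Sigma^{-1}\mathbb G\quad\text{in }L^2.$$

*In particular, $k_n\ge\frac14e^{D/2}\log n$ suffices.*

*(b) Suppose that the design is fixed, with $\hat\Sigma=\Sigma$. There is a $\beta\in L^2$ such that $\sqrt n\,\|\hat\beta^{(k_n)}-\beta\|_\Sigma\to\infty$ in probability whenever $\limsup k_n/\log n<1/(2\gamma)$.*

**Testing linearity.** In [3], linearity is tested through $B=0$. This restriction does not characterize linearity, but a fit to the residuals does.

**Corollary 1.** *Let $G=\operatorname{span}(1,t)$, and let $l$ be the projection of $\beta$ onto $G^d$. The order-one population fit to the residual $y-x'l$ removes at least the fraction $1/\cosh^2R$ of $\|\beta-l\|_\Sigma^2$, and this fraction is best possible. In contrast, there is a nonlinear $\beta$ for which $\beta^{(1)}=l$, so that $B=0$ solves the population normal equations of (2).*

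## 3. Worked Examples

We use the fact that $2\cosh\delta(S,C)=\operatorname{tr}(C^{-1}S)$ for $2\times2$ matrices with equal determinants.

*Example 1: a drifting mean.* Take an intercept and one covariate of unit variance, whose mean $\mu(t)$ ranges over $[-a,a]$. Then

$$\Sigma=\begin{pmatrix}1&\mu\\ \mu&1+\mu^2\end{pmatrix}.$$

Two means $\mu,\nu$ give the trace $2+(\mu-\nu)^2$, so $\sinh(D/2)=a$. For $C=\operatorname{diag}(1/c,c)$ with $c=\sqrt{1+a^2}$, we have $\operatorname{tr}(C^{-1}\Sigma)\le2c$. Hence $R=D/2$ and

$$b_1=\frac{a}{\sqrt{1+a^2}}.$$

A total drift of two standard deviations thus allows a relative bias of $1/\sqrt2$, about 71%. Here $b_2=0$, because $\Sigma^{-1}$ is linear in the entries of $\Sigma$.

*Example 2: three covariance regimes.* Let

$$S_j=I+\frac12\begin{pmatrix}\cos\omega_j&\sin\omega_j\\ \sin\omega_j&-\cos\omega_j\end{pmatrix},\qquad \omega_j=\frac{2\pi j}3,\quad j=0,1,2.$$

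Suppose that $\mathcal S$ lies in the triangle with these vertices and contains its boundary. By convexity and rotational symmetry, the best constant matrix for the triangle is scalar. The eigenvalues at the vertices are $1/2$ and $3/2$, so $b_1=1/2$. Bound (4) then gives the factor $2-\sqrt3\approx0.268$ per order. But $\operatorname{tr}(S_0^{-1}S_1)=3$, so $e^D=(3+\sqrt5)/2$. By Theorem 2, the true factor is $\sqrt5-2\approx0.236$.

## 4. Concluding Remarks

The worst-case price of dropping the span condition in [3] is $\tanh R$. With many covariates, this can approach the price in a simple regression whose variance ratio is $e^{2D}$, although no combination of the covariates has a ratio above $e^D$. At orders much larger than $d$, the exponential rate is no worse than that for the ratio $e^D$.

The results have limits. They compare orders rather than computing times, and the number of unknowns in (3) grows quickly with $d$, although for fixed $d$ and $k=O(\log n)$ it is polylogarithmic in $n$. The worst case carries no uniform bound on the roughness of $\beta$. Theorem 4 holds in $L^2$ and does not cover sparsely observed curves. Its limit is that of pointwise least squares, and its content is the order needed to reach that limit. The exact rate in Theorem 3 when $k/d$ tends to a positive constant remains open.

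## Appendix A

Write $E_k=\inf_{P\in\mathcal P_k}e(P)$ and $L_P\beta=\beta-P(\Sigma)\Sigma\beta$. Then

$$\Sigma^{1/2}L_P\beta=M_P(\Sigma)\Sigma^{1/2}\beta,\qquad\text{so}\qquad\|L_P\beta\|_\Sigma\le e(P)\|\beta\|_\Sigma. \tag{A1}$$

The following lemma reverses this inequality. Exchanging a maximum and a minimum by convexity is a familiar idea for Krylov methods with normal matrices [13]. Here the convexity comes from spreading $\beta$ over disjoint time intervals.

**Lemma A1.** *Let $0<\varepsilon\le1$ and $m_k=(1+\dim\mathcal P_k)^2$. For any $G$ there is a $\beta$ with $\Sigma^{1/2}\beta\in C^\infty$ and $\|\beta\|_\Sigma=1$ such that, for all $P\in\mathcal P_k$,*

$$L_P\beta\perp G^d,\qquad \|L_P\beta\|_\Sigma^2\ge(1-\varepsilon)E_k^2+\frac{\varepsilon}{m_k}e(P)^2.$$

**Proof.** For $t\in[0,1]$ and a unit vector $u$, let $q_{t,u}(P)=|M_P(\Sigma(t))u|^2$. This is a nonnegative convex quadratic function of $P$ with $q_{t,u}(0)=1$. The convex hull $K$ of these functions is compact, and its dimension $m$ satisfies $m+1\le m_k$. The minimax theorem gives

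$$\max_{q\in K}\inf_Pq(P)=\inf_P\max_{q\in K}q(P)=E_k^2.$$

Let $q^*$ attain the maximum on the left, and let $\bar q$ be the centroid of $K$. Minkowski's inclusion $-(K-\bar q)\subset m(K-\bar q)$ shows that, for each $q_1\in K$, there is a $q_2\in K$ with $\bar q=(q_1+mq_2)/(m+1)$. Hence $\bar q(P)\ge e(P)^2/m_k$. It remains to realize $q=(1-\varepsilon)q^*+\varepsilon\bar q$ by a curve.

The point $q$ lies in the relative interior of $K$. It is therefore interior, relative to the affine hull of $K$, to the convex hull of finitely many $q_{t_j,u_j}$. Choose pairwise disjoint short intervals $I_j$ near the $t_j$. Choose $\phi_j\in C_c^\infty(I_j)$ with $\int\phi_j^2=1$ and

$$\int\phi_j\,h'\Sigma^{1/2}M_P(\Sigma)u_j\,dt=0\qquad(h\in G^d,\ P\in\mathcal P_k).$$

This is possible because only finitely many linear conditions are imposed.

The points $\tilde q_j=\int q_{t,u_j}\phi_j(t)^2dt$ belong to $K$ and approach $q_{t_j,u_j}$ as the intervals shrink towards the $t_j$. For suitable intervals we thus have $q=\sum_jw_j\tilde q_j$, with $w_j\ge0$ and $\sum_jw_j=1$. Set

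$$\beta=\Sigma^{-1/2}\sum_j\sqrt{w_j}\,\phi_ju_j.$$

By (A1), $L_P\beta\perp G^d$ and $\|L_P\beta\|_\Sigma^2=q(P)$ for every $P$. Taking $P=0$ gives $\|\beta\|_\Sigma=1$. □

**Proof of Theorem 1.** Inequality (A1) gives $b_k\le E_k$. For the curve of Lemma A1,

$$\|\beta-h-P(\Sigma)z\|_\Sigma^2\ge\|h\|_\Sigma^2+(1-\varepsilon)E_k^2+\varepsilon e(P)^2/m_k.$$

Letting $\varepsilon\downarrow0$ gives $b_k\ge E_k$. The case $P=0$ of the lemma gives $\beta\perp G^d$. When $k=1$, the right side tends to infinity with $(h,P)$, so $\beta$ is regular.

To compute $E_1$, note that replacing a constant matrix $B$ by its symmetric part cannot increase $e(B)$. For symmetric $B$ and $0\le\rho<1$, the inequality $e(B)\le\rho$ holds exactly when $B\succ0$ and

$$(1-\rho)B^{-1}\preceq S\preceq(1+\rho)B^{-1}\qquad(S\in\mathcal S).$$

With $C=\sqrt{1-\rho^2}\,B^{-1}$, this says $\delta(S,C)\le\operatorname{artanh}\rho$ on $\mathcal S$. Hence $E_1=\tanh R$. □

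**Proof of Theorem 2.** Put $\Delta=e^D$.

(a) We first construct a scalar polynomial. Let $m=k-d+1$, and let $\tau(s)=\prod_{j=1}^m(1-s/s_j)$ be the normalized Chebyshev polynomial of $[1,\Delta]$. Then $s_j\ge1$, and $|\tau|\le\chi_m(D/2)$ on that interval.

Let $\sigma$ be the Taylor polynomial of degree $d-1$ of $1/\tau$ at $0$. Its coefficients are nonnegative and at most those of $(1-s)^{-m}$. So on $[1,\Delta]$,

$$0\le\sigma(s)\le\Delta^{d-1}\sum_{i=0}^{d-1}\binom{m+i-1}{i}=\Delta^{d-1}\binom{k}{d-1}.$$

The product $\psi=\tau\sigma$ has the form $\psi(s)=1-s^dp(s)$ with $\deg p\le k-d$. Its modulus on $[1,\Delta]$ is at most the right side of (5).

We now pass to matrices. Let $v$ be uniform on the unit sphere of $\mathbb C^d$. Evaluating $\int_{\mathbb C^d}e^{-\zeta^*S\zeta}d\zeta=\pi^d/\det S$ in polar coordinates gives the classical identity

$$E\big[\det(S)\,(v^*Sv)^{-d}\big]=1\qquad(S\succ0). \tag{A2}$$

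For $v=v_1+iv_2$, the quantity $v^*Sv=v_1'Sv_1+v_2'Sv_2$ is a real linear function of $S$. Let $a(v)=\min_{S\in\mathcal S}v^*Sv$, which is positive and continuous in $v$. By the definition of $D$, we have $v^*Sv/a(v)\in[1,\Delta]$ for $S\in\mathcal S$. Define

$$P(S)=\operatorname{adj}(S)\;E\Big[a(v)^{-d}\,p\Big(\frac{v^*Sv}{a(v)}\Big)\Big].$$

Its degree is at most $(d-1)+(k-d)=k-1$. Since $S^{1/2}\operatorname{adj}(S)S^{1/2}=\det(S)I$, identity (A2) gives

$$M_P(S)=E\Big[\det(S)\,(v^*Sv)^{-d}\,\psi\Big(\frac{v^*Sv}{a(v)}\Big)\Big]\,I.$$

By (A2) again, for $S\in\mathcal S$ the scalar factor is a weighted average of values of $\psi$ on $[1,\Delta]$. Theorem 1 now gives (5).

(b) Label the endpoints $S_0,S_1$ so that $S_1u=\Delta S_0u$ for some $u$ with $u'S_0u=1$. Put $w=S_0u$, and parameterize the segment affinely as $S(s)$, $1\le s\le\Delta$, so that $S(s)u=sw$. For the unit vector $\xi=S(s)^{1/2}u/\sqrt s$,

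$$\xi'M_P(S(s))\xi=1-s\,w'P(S(s))w.$$

This is a polynomial of degree at most $k$ that equals $1$ at $0$. Hence $e(P)\ge\chi_k(D/2)$.

(c) We have

$$M_{P_1}M_{P_2}=M_P\quad\text{for}\quad P(S)=P_1(S)+P_2(S)-P_1(S)SP_2(S). \tag{A3}$$

Thus $b_{j+k}\le b_jb_k$. Fekete's lemma gives the limit and the inequality $b_k\ge e^{-\gamma k}$. Part (a) gives $e^{-\gamma}\le\tanh(D/4)<1$.

Suppose that $Zv=0$ for a complex unit vector $v$, and that $V(Z)<\infty$. For $P\in\mathcal P_k$, the polynomial $v^*(I-P(S)S)v$ has degree at most $k$ and equals $1$ at $Z$. On $\mathcal S$ it is bounded by $C_0e(P)$, with $C_0$ depending only on $\mathcal S$, because $I-P(S)S=S^{-1/2}M_P(S)S^{1/2}$. Therefore $1\le C_0e(P)e^{kV(Z)}$, and $\gamma\le V(Z)$.

For the converse, let $V_\eta$ be the extremal function of the closed complex $\eta$-neighborhood of $\mathcal S$. It is continuous, tends to infinity at infinity, and increases to $V$ as $\eta\downarrow0$ [14, Section 5.1]. Let $0<a<\inf_{\det Z=0}V(Z)$. The compact sets $\{\det Z=0,\ V_\eta(Z)\le a\}$ decrease to the empty set, so one of them is empty. For that $\eta$, the entries of $Z^{-1}$ are holomorphic on $\{V_\eta<a\}$.

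The Bernstein–Walsh–Siciak theorem [10,11] states the following. If a compact set has a continuous extremal function $U$, and $f$ is holomorphic on $\{U<a\}$, then the errors $\varepsilon_j$ of best uniform approximation of $f$ on the set by polynomials of degree $j$ satisfy $\limsup\varepsilon_j^{1/j}\le e^{-a}$. Apply it to the entries of $Z^{-1}$ and take real parts of the coefficients. Since $M_P(S)=S^{1/2}(S^{-1}-P(S))S^{1/2}$, we obtain $\gamma\ge a$. □

**Proof of Theorem 3.** (a) We use Tchakaloff-type cubature and the standard device of reducing a polynomial to one variable by symmetrization.

*Step 1: two separated cubature rules.* Homogeneous polynomials of degree $2k$ on $\mathbb R^d$ form a space of dimension

$$N=\binom{2k+d-1}{d-1}\le e^{(d-1)H},\qquad H=(1+\theta)\log(1+\theta)-\theta\log\theta.$$

One of them, $|v|^{2k}$, is constant on the unit sphere. By Carathéodory's theorem, there is a probability measure on a set $X_+$ of at most $N$ unit vectors that integrates all of them as the uniform measure does. It then does so for all even polynomials of degree at most $2k$. The same holds for its image on $X_-=UX_+$, for any orthogonal $U$.

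Let $U$ be Haar distributed, and put $c=c(\theta)$, so that $1-c^2=e^{-5H}$. For unit vectors $v,w$, the variable $(v'Uw)^2$ has the $\operatorname{Beta}(\frac12,\frac{d-1}2)$ law, which is stochastically smaller than $\operatorname{Beta}(1,\frac{d-1}2)$. Hence

$$\Pr\Big(\max_{v,w\in X_+}|v'Uw|>c\Big)\le N^2(1-c^2)^{(d-1)/2}\le e^{-(d-1)H/2}<1.$$

Fix $U$ so that $|v'w|\le c$ for all $v\in X_+$ and $w\in X_-$.

*Step 2: the matrices.* Put $L=e^r$ and $S(s,v)=I+(s-1)vv'$. Let

$$\mathcal S_+=\{S(s,v):v\in X_+,\ 1\le s\le L\},\qquad \mathcal S_-=\{S(s,w):w\in X_-,\ L^{-1}\le s\le1\}.$$

All these matrices are within distance $r$ of $I$, and each of the two sets has diameter at most $r$. For $S_\pm\in\mathcal S_\pm$ built from $v$ and $w$, we have $S_-\preceq S_+\preceq\Lambda S_-$, where $\Lambda$ is the largest eigenvalue of

$$\{I+(L-1)ww'\}\{I+(L-1)vv'\}.$$

On $\operatorname{span}(v,w)$, this product has determinant $L^2$ and trace $2L+(L-1)^2(v'w)^2$. On the orthogonal complement it is the identity. So $\Lambda=Le^\eta$, where $\sinh(\eta/2)=|v'w|\sinh(r/2)$. Thus the diameter of $\mathcal S_+\cup\mathcal S_-$ obeys (6).

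Form $\mathcal S$ by adding a segment between two points that attain this diameter. The inequalities defining $\delta$ are preserved by convex combinations, so neither the radius nor the diameter increases. The set $\mathcal S$ is a connected finite union of segments, and hence the range of a $C^\infty$ curve. Theorem 2 gives $b_j^{1/j}\to\tanh(D/4)$.

*Step 3: the first $k$ orders.* Let $j\le k$ and $P\in\mathcal P_j$. For a unit vector $v$ and $s>0$,

$$v'M_P(S(s,v))v=1-s\,v'P(S(s,v))v.$$

The right side is an even polynomial in $v$ of degree at most $2k$. Its average $\psi(s)$ over the sphere is a polynomial of degree at most $j$ with $\psi(0)=1$. Compute this average on $X_+$ when $1\le s\le L$, and on $X_-$ when $L^{-1}\le s\le1$. It follows that $|\psi|\le e(P)$ on $[L^{-1},L]$, so $b_j\ge\chi_j(r)$.

Since $R\le r$, bound (4) gives the opposite inequality. The case $j=1$ shows that $R=r$.

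(b) A curve of multiples of $I$ gives $\mathcal B_{k,d}\ge\chi_k(D_0/2)$ by Theorem 2(b). If $k/d\to\infty$, then $\binom{k}{d-1}e^{(d-1)D_0}=e^{o(k)}$, and (5) gives $\mathcal B_{k,d}^{1/k}\to\tanh(D_0/4)$.

Let $r_\theta$ be the value of $r$ at which the bound on $D$ in (6) equals $D_0$. The function $c(\theta)$ is increasing, takes values in $(0,1)$, and tends to $0$ as $\theta\downarrow0$. So $r_\theta$ is decreasing, $r_\theta>D_0/2$, and $r_\theta\to D_0$ as $\theta\downarrow0$. For $d\ge2$, part (a) and bound (4) give

$$\tanh^k(r_\theta/2)\le\mathcal B_{k,d}\le2\tanh^k(D_0/2).$$

This proves the claim for $k/d\to0$. If $k/d\not\to\infty$, then along a subsequence $d\ge2$ and $\theta\le\theta_0$ for some finite $\theta_0$. On that subsequence, $\mathcal B_{k,d}^{1/k}\ge\tanh(r_{\theta_0}/2)>\tanh(D_0/4)$. □

**Proof of Theorem 4.** With probability tending to one, $\hat\Sigma$ is positive definite. Put $\tilde\beta=\hat\Sigma^{-1}\hat z$. The least squares criterion is $n\|f-\tilde\beta\|_{\hat\Sigma}^2$ plus a constant, and (B1)–(B2) give $\sqrt n(\tilde\beta-\beta)\Rightarrow\Sigma^{-1}\mathbb G$.

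(a) Choose $0<a<\gamma$ with $\liminf k_n/\log n>1/(2a)$. There are $j$ and $P\in\mathcal P_j$ with $e(P)<e^{-aj}$. By (B1), $\sup_t\|M_P(\hat\Sigma(t))\|\le e^{-aj}$ with probability tending to one. On this event, (A3) and the version of (A1) for $\hat\Sigma$ give

$$\|\hat\beta^{(k_n)}-\tilde\beta\|_{\hat\Sigma}\le e^{-aj\lfloor k_n/j\rfloor}\|\tilde\beta\|_{\hat\Sigma}=o_P(n^{-1/2}).$$

This proves the limit. The last assertion follows from $\gamma\ge\log\coth(D/4)>2e^{-D/2}$.

(b) Construct $\beta_1,\beta_2,\dots$ successively from Lemma A1 with $\varepsilon=1$. At stage $k$, enlarge $G$ by the components of all $L_P\beta_j$ with $j<k$ and $P\in\mathcal P_k$. The enlarged space is still finite-dimensional.

For $P\in\mathcal P_k$, the curve $L_P\beta_k$ is then orthogonal to $G^d$ and to every $L_P\beta_j$ with $j\ne k$. This follows from stage $k$ when $j<k$, and from stage $j$ when $j>k$. So $\beta=\sum_kk^{-2}\beta_k\in L^2$ satisfies

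$$\|L_P\beta-h\|_\Sigma\ge k^{-2}m_k^{-1/2}e(P)\qquad(k\ge1,\ P\in\mathcal P_k,\ h\in G^d).$$

Take $k=k_n$ and write $\hat\beta^{(k)}=h+P(\Sigma)\Sigma\tilde\beta$. Then $\tilde\beta-\hat\beta^{(k)}=L_P\beta-h+L_P(\tilde\beta-\beta)$, and (A1) gives

$$\|\tilde\beta-\hat\beta^{(k)}\|_\Sigma\ge e(P)\big(k^{-2}m_k^{-1/2}-\|\tilde\beta-\beta\|_\Sigma\big).$$

Here $m_k$ grows polynomially in $k$, and $k=O(\log n)$. So with probability tending to one, the bracket exceeds a fixed negative power of $\log n$. Moreover, $e(P)\ge b_k\ge e^{-\gamma k}\ge n^{\eta-1/2}$ for some $\eta>0$ and all large $n$. Since $\|\tilde\beta-\beta\|_\Sigma=O_P(n^{-1/2})$, the claim follows. □

**Proof of Corollary 1.** Apply Theorem 1 to $\beta-l$, and use Pythagoras' theorem and $1-\tanh^2R=1/\cosh^2R$. The fraction is best possible because the nearly extremal curves are orthogonal to $G^d$.

For the second assertion, note that if $\Sigma(t)u$ and $t\Sigma(t)u$ were affine for every $u$, then $\Sigma$ would be constant. So there is an $l\in G^d$ with $\Sigma l=h+w$, where $h\in G^d$, $w\ne0$, and the components of $w$ are orthogonal to $G$ in $L^2$.

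Choose a continuous $\tilde w$ with $\int\tilde w\tilde w'=\int ww'$, whose components are orthogonal to $G$ and to those of $w$. Put $z=h+(w+\tilde w)/2$ and $\beta=\Sigma^{-1}z$. Then $\Sigma(\beta-l)=(\tilde w-w)/2$ is nonzero, and its components are orthogonal to $G$ and to every component of $z$. Hence $\beta\notin G^d$ and $\beta^{(1)}=l$. □
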